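# Stochastic Galerkin Method for Random Elliptic Control with Pointwise State Constraints: Locking and Maximum Norm Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stochastic Galerkin approximation of an elliptic optimal control problem whose state is bounded below at every point, either almost surely or in the mean. The coefficient is affine in independent uniform random variables, uniformly elliptic, and only measurable in space. In three dimensions the outcome depends on the shape of the polynomial space. For $N\ge2$ variables and a Baire-generic coefficient in a class with a sufficiently large, fixed ellipticity ratio, every downward closed space other than a full tensor product locks. The mean of the Galerkin state is unbounded above and below for every nonzero control, so no nonzero control is feasible, however high the degree. We then construct sparse spaces in infinitely many variables that do not lock in dimensions $d\le3$. If truncating the coefficient after $m$ terms gives a uniform error $O(m^{-s})$, then $n$ polynomials give the error $O(n^{-s+\varepsilon})$ for the state equation, uniformly in space and over all realizations. The optimal value converges at this rate, and the optimal control at the rate $O(n^{-s/2+\varepsilon})$.

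**Keywords** Stochastic optimal control · Stochastic Galerkin method · Pointwise state constraints · Maximum norm estimates · Locking

## 1 Introduction

Pointwise bounds on the state are a basic requirement in the optimal control of partial differential equations. For deterministic elliptic equations, Casas [7] derived optimality conditions with measure-valued multipliers, and finite element error estimates were obtained in [11,20]. This theory rests on the continuity of the state and on maximum norm estimates for its approximation.

For equations with random coefficients, the stochastic Galerkin method [3] is a standard discretization. Full tensor product polynomial spaces grow exponentially with the number of variables, so total degree spaces and other sparse spaces are usually preferred. Dimension-independent approximation rates were proved in [8] and improved in [5,4]. Under Assumption 2.1 below, those results give every rate below $s$ in mean square, which the Galerkin solution inherits by Céa's lemma. Uniformly in the parameters they give rates below $s-1/2$ for truncated Taylor series, provided $s>1/2$. Expansions in blocks of variables have recently been used to obtain nearly optimal bounds for Kolmogorov widths [18]. Uniform approximability does not by itself pass to the Galerkin solution, which is a best approximation only in mean square.

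Shen, Ge and Liu [22] began the analysis of the stochastic Galerkin method under state constraints, treating the single constraint $E\int_Dy\,dx\ge0$. For almost sure pointwise constraints, optimality conditions are given in [14,15], and a convergent penalty method with tensor train approximation in [2]. We know of no earlier result on whether the stochastic Galerkin method converges under such constraints.

This paper answers that question, with no smoothness assumed on the coefficient.

- **Locking (Theorem 3).** Let $d=3$, take $N\ge2$ variables, and fix a sufficiently large ellipticity ratio. For a generic coefficient, the Galerkin state of a nonzero control is bounded if and only if the downward closed polynomial space is a full tensor product. The total degree method can therefore return the zero control at every positive degree, although the optimal control is nonzero.
- **Convergence (Theorems 1 and 2).** For $d\le3$ it is enough to use tensor products in a fixed number of leading variables. The Galerkin state then converges in the maximum norm at every rate below $s$, for every $s>0$. For $d\le2$, suitably weighted total degree spaces do the same.

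The Galerkin equations form an elliptic system. Unbounded solutions of elliptic systems go back to De Giorgi [10], and Frehse [13] gave an example for a complex scalar equation. Tensor product spaces decouple the Galerkin system into scalar equations [3], whereas total degree spaces do not [12]. We show that any failure to decouple produces singularities, with an ellipticity ratio independent of the polynomial space. The convergence proof uses a different idea: a Hilbert norm in which evaluation at a given realization is a contraction.

Section 2 states the control problem and Section 3 the discretization. Section 4 contains the error estimates, and Section 5 the locking theorem.

## 2 Model control problem

### 2.1 Function spaces and notations

Let $D\subset\mathbb R^d$, $1\le d\le3$, be a bounded Lipschitz domain, and let $\|\cdot\|_0$ be the norm of $L^2(D)$. The compact set $\Gamma=[-1,1]^{\mathbb N}$ carries the product of the uniform probability measures, with expectation $E$.

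**Assumption 2.1** *The coefficient is $a(x,\xi)=a_0(x)+\sum_{j\ge1}\xi_j\psi_j(x)$ with $a_0,\psi_j\in L^\infty(D)$. There are positive constants $a_{\min},a_{\max},C_0,s$ such that*
$$a_{\min}\le a_0-\sum_j|\psi_j|,\qquad a_0+\sum_j|\psi_j|\le a_{\max},\qquad \Big\|\sum_{j>m}|\psi_j|\Big\|_{L^\infty(D)}\le C_0m^{-s}\quad(m\ge1).$$

The last condition holds if $\|\psi_j\|_{L^\infty}\le Cj^{-s-1}$. For compactly supported wavelets of amplitude $O(2^{-\beta l})$ on level $l$ it holds with $s=\beta/d$. For a finite expansion it holds for every $s$.

For $z\in\bar D$ and $\lambda\ge0$ put
$$X_z=L^2(D,|x-z|^{-\lambda}dx)^d,\qquad |||v|||=\sup_{z\in\bar D}\|\nabla v\|_{X_z}.$$
If $\lambda>d-2$, Morrey's lemma shows that on $H_0^1(D)$ the quantity $|||v|||$ dominates both the $H^1$ norm and a Hölder norm on $\bar D$. We fix $\lambda$ by the following form of a classical estimate.

**Lemma 2.1** *There are $\lambda\ge0$ with $\lambda>d-2$, and $C$, depending only on $D,a_{\min},a_{\max}$, with the following property. Let $b$ be measurable with values in $[a_{\min},a_{\max}]$, and let $v\in H^1_0(D)$ solve $-\operatorname{div}(b\nabla v)=g-\operatorname{div}F$. Then*
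$$\|\nabla v\|_{X_z}\le C(\|F\|_{X_z}+\|g\|_0)\qquad\forall z\in\bar D.\tag{2.1}$$
*If $d\le2$, the same holds for vector-valued $v$, where $b$ is a symmetric matrix of any size, acting on the components, with spectrum in $[a_{\min},a_{\max}]$.*

*Proof* For $d=1$ take $\lambda=0$. Otherwise write $D_r=D\cap B_r(z)$. There are $\lambda_0>d-2$ and $R_0>0$ such that a solution $h$ of the homogeneous equation in $D_R$, vanishing on $\partial D\cap B_R(z)$, satisfies
$$\int_{D_r}|\nabla h|^2\le C(r/R)^{\lambda_0}\int_{D_R}|\nabla h|^2,\qquad r<R\le R_0.$$
In the scalar case this is the De Giorgi–Nash theorem up to the boundary [16, Ch. 8], combined with the inequalities of Caccioppoli and Poincaré. For planar systems it is the hole-filling estimate [23], whose constants do not depend on the number of components.

Compare $v$ with the solution $h$ having the same boundary values on $D_R$. For $\Phi(r)=\int_{D_r}|\nabla v|^2$ this gives
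$$\Phi(r)\le C(r/R)^{\lambda_0}\Phi(R)+C\int_{D_R}|F|^2+CR^2\|g\|_0^2.$$
Choose $d-2<\lambda<\min\{\lambda_0,2\}$, then $\tau\in(0,1)$ with $C\tau^{\lambda_0-\lambda}\le1/2$, and set $r_k=\tau^kR_0$. Take $(r,R)=(r_{k+1},r_k)$, multiply by $r_{k+1}^{-\lambda}$, sum over finitely many $k$, and absorb the first term. Since $\sum_kr_k^{-\lambda}1_{\{|x-z|<r_k\}}$ is comparable to $|x-z|^{-\lambda}$ on $B_{R_0}(z)$, this and the energy estimate give (2.1). □

### 2.2 Optimal control problem with pointwise state constraints

For $u\in L^2(D)$, let $y=Su$ be defined by $y(\cdot,\xi)\in H_0^1(D)$ and
$$-\operatorname{div}(a(\cdot,\xi)\nabla y(\cdot,\xi))=u.$$
Lemma 2.1, applied to $y$ and to differences, gives
$$|||y(\xi)|||\le C\|u\|_0,\qquad |||y(\xi)-y(\tilde\xi)|||\le C\|a(\xi)-a(\tilde\xi)\|_{L^\infty}\|u\|_0.\tag{2.2}$$
Thus $S:L^2(D)\to C(\bar D\times\Gamma)$ is bounded. We write $\|\cdot\|_\infty$ for the norm of the latter space.

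Let $\alpha>0$, $y_d\in L^2(D\times\Gamma)$, and $y_a\in C(\bar D)$ with $y_a<0$ on $\partial D$. We consider
$$\min_{u\in L^2(D)}J(u)=\tfrac12E\|Su-y_d\|_0^2+\tfrac\alpha2\|u\|_0^2\qquad\text{subject to}\qquad QSu\ge y_a.\tag{2.3}$$
Here $Q=I$ gives the almost sure constraint, and $Q=E$ the pointwise constraint on the mean.

By the strong maximum principle, $S1>0$ on $D\times\Gamma$. By compactness, a large constant control $\hat u$ satisfies the Slater condition
$$QS\hat u\ge y_a+2\sigma\quad\text{for some }\sigma>0.\tag{2.4}$$
The feasible set is closed, convex and nonempty, so (2.3) has a unique solution $\bar u$.

## 3 Stochastic Galerkin method

### 3.1 Polynomial spaces on Γ

The orthonormal Legendre polynomials satisfy $|L_k|\le\sqrt{2k+1}\le2^k$ on $[-1,1]$ and
$$tL_k=b_{k+1}L_{k+1}+b_kL_{k-1},\qquad b_0=0,\quad \tfrac12<b_k<1\quad(k\ge1).\tag{3.1}$$
Accordingly, multiplication by $\xi_j$ splits as $\xi_j^++\xi_j^-$, where $\xi_j^\pm$ changes the degree in $\xi_j$ by $\pm1$.

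Put $L_\nu=\prod_jL_{\nu_j}(\xi_j)$. All index sets $\Lambda$ are finite, nonempty and downward closed, so that
$$\mathcal P_\Lambda=\operatorname{span}\{L_\nu:\nu\in\Lambda\}=\operatorname{span}\{\xi^\nu:\nu\in\Lambda\}.$$
A set $\{\nu:\nu\le\mu\}$ is called a *box*. Boxes correspond to full tensor product spaces.

Let $N_k=\lceil k^{2/s}2^k\rceil$ and $I_k=\{j:N_k<j\le N_{k+1}\}$. By Assumption 2.1,
$$\beta_k:=\Big\|\sum_{j\in I_k}|\psi_j|\Big\|_{L^\infty}\le C_0k^{-2}2^{-sk}.\tag{3.2}$$
Fix positive integers $p,k_0$. Split $\xi=(\xi',\xi'')$ and $\nu=(\nu',\nu'')$ after the first $N=N_{k_0}$ entries, and put $m(\nu'')=\sum_{k\ge k_0}k\sum_{j\in I_k}\nu_j$. For $*\in\{1,\infty\}$ define
$$\Lambda_\ell^*=\{\nu:\ |\nu'|_*/p+m(\nu'')\le\ell\}.\tag{3.3}$$
Thus $\Lambda^1_\ell$ is a weighted total degree set, while $\Lambda_\ell^\infty$ is a box in $\nu'$ for each $\nu''$ that occurs.

For every $t>1$,
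$$\#\Lambda^*_\ell\le(p\ell+1)^N\,2^{t\ell}\prod_{k\ge k_0}(1-2^{-tk})^{-N_{k+1}},$$
and the product converges. Hence
$$\#\Lambda_\ell^*\le C_t2^{t\ell}\qquad\forall t>1.\tag{3.4}$$

### 3.2 Galerkin approximation scheme

The Galerkin state $y_\Lambda=S_\Lambda u\in H^1_0(D)\otimes\mathcal P_\Lambda$ is defined by
$$E\int_Da\nabla y_\Lambda\cdot\nabla v=E\int_Duv\qquad\forall v\in H_0^1(D)\otimes\mathcal P_\Lambda.$$
The approximate control problem is
$$\min_{u\in L^2(D)}J_\Lambda(u)=\tfrac12E\|S_\Lambda u-y_d\|_0^2+\tfrac\alpha2\|u\|_0^2\qquad\text{subject to}\qquad QS_\Lambda u\ge y_a\ \text{ a.e.}\tag{3.5}$$
Finite elements in space are treated in Remark 4.2 and Corollary 5.1.

Let $n=\#\Lambda$, and identify $\mathcal P_\Lambda$ with $\mathbb R^n$ through the basis $L_\nu$. Let $\mathbf e$ represent the constant $1$. The matrices $T_j=(E[\xi_jL_\nu L_\mu])_{\nu,\mu\in\Lambda}$ are symmetric, with $\|T_j\|\le1$. Write $M(c)=c_0I+\sum_{j\ge1}c_jT_j$. The coefficient vector $Y$ of $y_\Lambda$ solves
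$$-\operatorname{div}(M(c(x))\nabla Y)=u\,\mathbf e,\qquad c=(a_0,\psi_1,\psi_2,\dots),\tag{3.6}$$
and $Ey_\Lambda=\mathbf e\cdot Y$.

**Lemma 3.1**

1. *If $\Lambda$ is a box, (3.6) decouples in a fixed orthonormal basis into scalar equations with coefficients in $[a_{\min},a_{\max}]$. In particular, $y_\Lambda$ is continuous on $\bar D\times\Gamma$.*
2. *If $\Lambda$ is not a box, then $\|T_iT_j-T_jT_i\|\ge1/4$ for some $i,j$.*
3. *For $w\in\mathbb R^n\setminus\{0\}$, the rational function $c\mapsto w\cdot M(c)^{-1}\mathbf e$ is not identically zero.*

*Proof* 1. The $T_j$ act on different tensor factors, so they have a common orthonormal eigenbasis (cf. [3]). Now apply Lemma 2.1.

2. Let $\mu$ be minimal among the indices that lie in the smallest box containing $\Lambda$ but not in $\Lambda$. It has two nonzero entries $\mu_i,\mu_j$. Write $\mu=\nu+e_i+e_j$ with unit multi-indices $e_i,e_j$. Then $\nu+e_i,\nu+e_j\in\Lambda$, and (3.1) gives
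$$T_jL_{\nu+e_j}\cdot T_iL_{\nu+e_i}=b_{\mu_i}b_{\mu_j}>\tfrac14,\qquad T_iL_{\nu+e_j}\cdot T_jL_{\nu+e_i}=0.$$
The difference is an entry of the commutator.

3. For $\nu\in\Lambda$, the Taylor coefficient of $t^\nu$ in $(I+\sum t_jT_j)^{-1}\mathbf e$ is $(-1)^{|\nu|}\frac{|\nu|!}{\nu!}\xi^\nu$, because $\Lambda$ is downward closed. These monomials span $\mathcal P_\Lambda$. □

## 4 A priori error estimates

In this section either $*=\infty$, or $*=1$ and $d\le2$. Fix $z\in\bar D$; no constant will depend on it. Put
$$X=X_z,\qquad \Gamma'=[-1,1]^N,\qquad \mathcal X=L^2(\Gamma';X),\qquad a'=a_0+\sum_{j\le N}\xi_j\psi_j.$$

For $F\in\mathcal X$ let $RF=\nabla v$, where $v\in L^2(\Gamma';H_0^1(D))$ solves $\operatorname{div}(a'\nabla v)=\operatorname{div}F$. Let $R_mF$ be the gradient of its Galerkin approximation with indices $|\nu'|_*\le p(\ell-m)$. In particular, $R_m=0$ for $m>\ell$. Lemma 2.1 and the decoupling in Lemma 3.1 give
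$$\|R\|,\ \|R_m\|\le C_R,$$
where $C_R\ge1/a_{\min}$ depends only on $D,a_{\min},a_{\max}$. We choose $p$ and $k_0$ such that
$$4C_Ra_{\max}(2^{s/p}-1)\le1,\qquad 96\,C_RC_0\sum_{k\ge k_0}k^{-2}\le1.\tag{4.1}$$

Let $WL_{\nu'}=2^{s|\nu'|_*/p}L_{\nu'}$ and $\|F\|_W=\|WF\|_{\mathcal X}$. The leading variables are handled by the conjugation argument of Combes and Thomas [9].

**Lemma 4.1** *For $m\ge0$,*
$$\|RF\|_W\le2C_R\|F\|_W,\qquad \|(R-R_m)F\|_{\mathcal X}\le C2^{-s(\ell-m)}\|F\|_W.$$

*Proof* Let $W_t=\min\{W,t\}$, $t\ge1$. Conjugation by $W_t$ multiplies the weights of the shifts $\xi_j^\pm$ by factors between $2^{-s/p}$ and $2^{s/p}$. Hence $\Delta_t=W_ta'W_t^{-1}-a'$ has norm at most $2a_{\max}(2^{s/p}-1)\le1/(2C_R)$. Applying $W_t$ to the equation gives
$$W_tRF=R(W_tF-\Delta_tW_tRF).$$
Absorb the last term and let $t\to\infty$ to obtain the first bound.

Let $\Pi_m$ be the orthogonal projection onto the indices $|\nu'|_*\le p(\ell-m)$. Galerkin orthogonality gives $(R-R_m)F=(I-R_ma')(I-\Pi_m)RF$. Since $\|(I-\Pi_m)RF\|_{\mathcal X}\le2^{-s(\ell-m)}\|RF\|_W$, the second bound follows. □

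In the remaining variables an inverse inequality would cost a power of $n$. We change the norm instead.

**Lemma 4.2** *Let $\mathcal P$ be the space of polynomials in finitely many of the $\xi_j$, and let $\eta$ be a point of the corresponding cube. There is an inner product on $\mathcal P$ such that*
$$\|1\|_\eta=1,\qquad |q(\eta)|\le\|q\|_\eta,\qquad \|\xi_j^\pm q\|_\eta\le12\|q\|_\eta\quad\text{for all }j.$$

*Proof* In one variable, for $q=\sum q_kL_k$, put
$$[q]^2=\sum_{k\ge1}16^kq_k^2,\qquad |q|^2=q_0^2+[q]^2,\qquad \|q\|_\eta^2=q(\eta)^2+[q]^2.$$
We have $|q(\eta)-q_0|\le\sum_{k\ge1}2^k|q_k|\le[q]$. So $|q|$ and $\|q\|_\eta$ differ by a factor of at most $\sqrt3$. By (3.1), $|\xi^\pm q|\le4|q|$. This proves the three properties in one variable.

In several variables take the tensor product of these inner products. The constant $1$ and the evaluation functional are tensor products of elements of norm one, and $\xi_j^\pm$ acts on one factor only. □

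**Theorem 1** *Let Assumption 2.1 and (4.1) hold. Let $\Lambda=\Lambda_\ell^\infty$ with $d\le3$, or $\Lambda=\Lambda^1_\ell$ with $d\le2$, where $\ell\ge k_0$, and put $n=\#\Lambda$. Then for all $u\in L^2(D)$ and $\varepsilon>0$,*
$$\sup_{\xi\in\Gamma}|||(Su-S_\Lambda u)(\xi)|||\le C\ell^N2^{-s\ell}\|u\|_0\le C_\varepsilon n^{-s+\varepsilon}\|u\|_0.\tag{4.2}$$
*In particular, such a bound holds in $C(\bar D\times\Gamma)$ and in $C(\Gamma;H^1_0(D))$.*

*Proof* *Step 1: truncation.* The variables with $j>N_{\ell+1}$ do not occur in $\Lambda$ and have mean zero, so they do not enter the Galerkin equations. By (2.2), deleting them changes $y=Su$ by at most $C2^{-s\ell}\|u\|_0$. We may therefore assume $\psi_j=0$ for $j>N_{\ell+1}$. Then
$$a'':=a-a'=\sum_{k=k_0}^\ell(B_k^++B_k^-),\qquad B_k^\pm=\sum_{j\in I_k}\psi_j\xi_j^\pm.$$
The operator $B_k^\pm$ changes $m(\nu'')$ by exactly $\pm k$.

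*Step 2: expansion along paths.* Let $F_0=\nabla v_0$, where $v_0\in H_0^1(D)$ and $-\Delta v_0=u$. By Lemma 2.1, $\|F_0\|_W=\|F_0\|_X\le C\|u\|_0$. Since $a'$ does not couple different $\nu''$,
$$\nabla y=R(F_0-a''\nabla y),\qquad \nabla y_\Lambda=\tilde R(F_0-a''\nabla y_\Lambda),$$
where $\tilde R$ acts as $R_{m(\nu'')}$ on the coefficient of $L_{\nu''}$.

By (3.2) and (4.1), $\|a''\|_{L^\infty}\le1/(96C_R)$, so both equations are solved by Neumann series. The first series converges for each $\xi''$ in the norm $\|\cdot\|_W$ and gives
$$\|\nabla y(\cdot,\xi'')\|_W\le C\|u\|_0.\tag{4.3}$$
The second converges in mean square. It also converges for each $\xi''$, because its terms involve only a fixed finite set of indices $\nu''$.

A path $\pi$ of length $r\ge0$ is a sequence of levels $k_1,\dots,k_r$ with signs $\sigma_1,\dots,\sigma_r$. Write $B_{(i)}=B_{k_i}^{\sigma_i}$ and $m_i=\sum_{t\le i}\sigma_tk_t$, with $m_0=0$. The $r$-th terms of the two series are $(-1)^r$ times the sums, over paths of length $r$, of
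$$F_\pi=RB_{(r)}R\cdots B_{(1)}RF_0,\qquad \tilde F_\pi=R_{m_r}B_{(r)}R_{m_{r-1}}\cdots B_{(1)}R_{m_0}F_0.$$
Paths with some $m_i<0$ contribute zero and are omitted. Along a fixed path, each $R_{m_i}$ acts as the identity in $\xi''$. Telescoping gives
$$F_\pi-\tilde F_\pi=\sum_{i=0}^rR_{m_r}B_{(r)}\cdots R_{m_{i+1}}B_{(i+1)}(R-R_{m_i})B_{(i)}R\cdots B_{(1)}RF_0.\tag{4.4}$$

*Step 3: evaluation in $\xi''$.* Fix a value $\eta$ of $\xi''$, and give $\mathcal X\otimes\mathcal P$ the Hilbert tensor norm built from Lemma 4.2. The bounds on $R$, $R_m$ and $R-R_m$ persist on this space. The triangle inequality, applied at each $x$, gives $\|B_k^\pm\|\le12\beta_k$. Also, $B_k^\pm$ commutes with $W$.

In (4.4), use the norm weighted by $W$ to the right of $R-R_{m_i}$, and note that $m_i\le k_1+\dots+k_r$. Since evaluation at $\eta$ is a contraction,
$$\|(F_\pi-\tilde F_\pi)(\eta)\|_{\mathcal X}\le C(r+1)2^{-s\ell}\|u\|_0\prod_{t=1}^r\big(24C_R\beta_{k_t}2^{sk_t}\big).$$
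By (3.2) and (4.1), the products sum to at most $2^{-r}$ over all paths of length $r$. Hence
$$\|\nabla(y-y_\Lambda)(\cdot,\eta)\|_{\mathcal X}\le C2^{-s\ell}\|u\|_0.\tag{4.5}$$

*Step 4: evaluation in $\xi'$.* We have $\sum_{|\nu'|_*\le q}\|L_{\nu'}\|_\infty^2\le(q+1)^{2N}$. Use (4.5) for the coefficients with $|\nu'|_*\le p\ell$. Use (4.3) for the others, where $y_\Lambda$ has no terms. The Legendre series then converges uniformly, and by continuity, at every $\xi'$,
$$\|\nabla(y-y_\Lambda)(\xi',\eta)\|_X\le C\Big((p\ell+1)^N2^{-s\ell}+\sum_{q>p\ell}(q+1)^N2^{-sq/p}\Big)\|u\|_0.$$
Taking the supremum over $z$ and using (3.4) proves (4.2). □

The passage to the control problem follows the usual argument with a Slater point, cf. [20].

**Theorem 2** *Under the hypotheses of Theorem 1, for either choice of $Q$ and all sufficiently large $\ell$, problem (3.5) has a unique solution $u_\Lambda$. For every $\varepsilon>0$,*
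$$|J(\bar u)-J_\Lambda(u_\Lambda)|+\|(y_a-QSu_\Lambda)_+\|_\infty\le C_\varepsilon n^{-s+\varepsilon},$$
$$\|\bar u-u_\Lambda\|_0+\|S\bar u-S_\Lambda u_\Lambda\|_\infty\le C_\varepsilon n^{-s/2+\varepsilon}.$$

*Proof* Let $\gamma$ be the norm of $S-S_\Lambda:L^2(D)\to C(\bar D\times\Gamma)$. For small $\gamma$, (2.4) gives $QS_\Lambda\hat u\ge y_a+\sigma$. So $u_\Lambda$ exists, is unique, and is bounded independently of $\ell$. Its exact state violates the constraint by at most $\gamma\|u_\Lambda\|_0$.

Take $t=\gamma\max\{\|\bar u\|_0,\|u_\Lambda\|_0\}/\sigma$, which is at most $1$ for large $\ell$. Then $(1-t)\bar u+t\hat u$ is feasible for (3.5), and $\tilde u=(1-t)u_\Lambda+t\hat u$ is feasible for (2.3). On bounded sets, $J$ is Lipschitz and $|J-J_\Lambda|\le C\gamma$. By strong convexity and the optimality of $\bar u$ and $u_\Lambda$,
$$J(\bar u)+\tfrac\alpha2\|\tilde u-\bar u\|_0^2\le J(\tilde u)\le J_\Lambda(u_\Lambda)+C\gamma\le J(\bar u)+C'\gamma.$$
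Since $\|\tilde u-u_\Lambda\|_0\le C\gamma$, the claims follow from Theorem 1. □

**Remark 4.1** The exponent $s$ cannot be improved uniformly over the coefficient class, either for the state or, when $Q=I$, for the optimal value.

Indeed, any $\Lambda$ with $n$ elements omits some variable $j\le n$. Take $a=1+t\xi_j$ with $t=n^{-s}/2$. Then $S_\Lambda=(-\Delta)^{-1}$ and $Su=S_\Lambda u/(1+t\xi_j)$. Let $y_d=0$ and $\max y_a>0$. The control $\bar u/(1+t)$ is feasible for (3.5), and $J\ge J_\Lambda$. So $J(\bar u)\ge(1+t)^2J_\Lambda(u_\Lambda)$, where $J_\Lambda(u_\Lambda)>0$ does not depend on $\Lambda$. We do not claim that the exponent $s/2$ for the control is optimal.

**Remark 4.2** Let $V_h\subset H_0^1(D)\cap C(\bar D)$ be a finite element space with $\|v_h\|_{L^\infty}\le c_h\|\nabla v_h\|_0$, and let $S_h$ be the solution operator discretized in space only. With $X=L^2(D)^d$, the proof of Theorem 1 holds with $V_h$ in place of $H_0^1(D)$. The proof of Theorem 2 then applies to the fully discrete scheme with
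$$\gamma\le\|S-S_h\|_{L^2\to C}+C_\varepsilon c_hn^{-s+\varepsilon},$$
whenever this bound is small.

## 5 Locking in three dimensions

From now on $d=3$, and $\psi_j=0$ for $j>N$, where $N\ge2$ is arbitrary. For $0<\rho<1<\kappa$ put
$$\Theta=\Big\{c\in\mathbb R^{N+1}:\ \kappa^{-1}\le c_0\le\kappa,\ \ \sum_{j=1}^N|c_j|\le\rho c_0\Big\}.$$
Let $\mathcal A$ be the set of measurable maps $(a_0,\psi_1,\dots,\psi_N):D\to\Theta$. It is complete in the $L^1$ metric, and its elements satisfy Assumption 2.1. The relative size $\rho$ of the random part may be arbitrarily small.

In Sections 5.1–5.3 we fix a set $\Lambda\subset\mathbb N_0^N$ that is not a box. Every lower bound imposed on $\kappa$ will depend on $\rho$ alone.

### 5.1 Homogenized Galerkin systems

We write gradients as $G=(G_1,G_2,G_3)\in(\mathbb R^n)^3$. Consider measurable fields of quadratic forms with
$$(1-\rho)\kappa^{-1}|G|^2\le\mathbb A(x)[G]\le2\kappa|G|^2.$$
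Each field defines a symmetric elliptic system. The symbol $M\otimes\Sigma$ denotes the form $\sum_{i,k}\Sigma_{ik}MG_i\cdot G_k$, so (3.6) corresponds to $M(c)\otimes I$.

A sequence of fields *G-converges* on a bounded open set if the Dirichlet solutions converge weakly in $H_0^1$ for every right-hand side in $H^{-1}$. We use the following standard facts; see [6,17], and [1] for two-scale convergence.

- **(H1)** G-convergence is metrizable, the above class of fields is compact for it, and convergence a.e. implies it.
- **(H2)** G-convergence on an open set implies G-convergence on each open subset.
- **(H3)** If $\mathbb A$ is periodic, then $\mathbb A(x/\varepsilon)$ G-converges to the constant form whose value at $G$ is the minimum, over periodic $\chi$, of the cell average of $\mathbb A[G+\nabla\chi]$. Let $\chi_G$ be a minimizer. If solutions with right-hand sides bounded in $L^2$ converge weakly in $H^1$ to $Y$, their gradients two-scale converge to $G+\nabla\chi_G$ with $G=\nabla Y(x)$.

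By (H1) and (H2), G-convergent sequences on finitely many disjoint open sets that cover a domain up to a null set can be glued together.

Let $\mathcal C$ be the set of constant forms that are G-limits, on every bounded open set, of fields $M(c(x))\otimes I$ with $c(x)\in\Theta$. This set is closed and invariant under orthogonal changes of $x$. By piecewise constant approximation and gluing, every measurable field with values in $\mathcal C$ is such a G-limit. By (H3), $\mathcal C$ is therefore closed under periodic homogenization, and in particular under lamination.

As in [19], a product $m_1(x_1)m_2(x_2)m_3(x_3)M\otimes I$ with periodic scalar factors homogenizes to $M\otimes\operatorname{diag}(d_1,d_2,d_3)$, where
$$d_i=\frac{\overline{m_1}\,\overline{m_2}\,\overline{m_3}}{\overline{m_i}\ \overline{1/m_i}}$$
and bars denote averages. Every positive diagonal matrix arises in this way. So for each positive definite $\Sigma$ there is $\kappa(\Sigma)$ such that
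$$M(1,t)\otimes\Sigma\in\mathcal C\qquad\text{whenever }|t|_1\le\rho,\ \kappa\ge\kappa(\Sigma).\tag{5.1}$$

Put $k_*=\rho^2/576$ and $\delta=k_*/32$.

**Lemma 5.1** *If $\kappa$ exceeds a bound depending only on $\rho$, then $\mathcal C$ contains a form*
$$M_1G_1\cdot G_1+\delta^2M_1G_2\cdot G_2+\delta^2M_2G_3\cdot G_3+2\delta\,G_1\cdot KG_2,\tag{5.2}$$
*where $M_1,M_2$ are symmetric with spectra in $[(1-\rho)/2,3]$, and $K$ is skew-symmetric with $k_*\le\|K\|\le1$.*

*Proof* Take $i,j$ from Lemma 3.1(2), and put $A=I+\frac\rho2T_i$ and $B=\frac\rho2T_j$. Let $\Sigma_\pm$ be the $3\times3$ identity matrix with its entries $(1,2)$ and $(2,1)$ replaced by $\pm\frac12$. All laminates below have equal proportions.

First laminate $(A+B)\otimes\Sigma_+$ and $(A-B)\otimes\Sigma_-$ normal to $x_3$. The terms in $G_1,G_2$ are averaged. The result is
$$AG_1\cdot G_1+AG_2\cdot G_2+G_1\cdot BG_2+(\text{a form in }G_3).$$

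Next laminate this with $|G|^2$ normal to $x_1$. Completing the square in $G_1$ gives
$$2(I+A^{-1})^{-1}\big(G_1+\tfrac14A^{-1}BG_2\big)\cdot\big(G_1+\tfrac14A^{-1}BG_2\big)$$
plus a form in $G_2$ and a form in $G_3$. The result is thus
$$\mathbb E[G]=\sum_{k=1}^3E_kG_k\cdot G_k+G_1\cdot HG_2,\qquad H=(I+A)^{-1}B,$$
with symmetric $E_k$. The form $\mathbb E[G_2,-G_1,G_3]$ is obtained in the same way, exchanging $\Sigma_+$ with $\Sigma_-$ and using $x_2$ in place of $x_1$.

Finally laminate these two forms normal to $x_3$. We obtain (5.2) with $1$ in place of $\delta$, with $M_1=(E_1+E_2)/2$, $M_2=E_3$, and
$$K=\tfrac14(H-H^T)=-\tfrac{\rho^2}{16}(I+A)^{-1}(T_iT_j-T_jT_i)(I+A)^{-1}.$$
Since $I\le I+A\le3I$, we have $k_*\le\|K\|\le1$. All five initial forms lie between $\frac{1-\rho}2|G|^2$ and $3|G|^2$, and lamination preserves these bounds.

The substitution $G\mapsto(G_1,\delta G_2,\delta G_3)$ commutes with lamination in coordinate directions. After this substitution, the five initial forms are of the type (5.1), with matrices $\Sigma$ depending only on $\delta$. □

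### 5.2 A singular inclusion

Write $x=r\omega$, where $\omega\in S^2$ has polar angle $\theta$ and azimuth $\varphi$. Put $D_1=(\sin\theta)^{-1}\partial_\varphi$ and $D_2=\partial_\theta$. On the unit ball $B_1$ define a field $\mathbb B$ by evaluating (5.2) at $(\partial_rY,r^{-1}D_1Y,r^{-1}D_2Y)$, with matrices that depend on $\theta$ as follows.

For $\theta<\pi/2$ use the matrices of Lemma 5.1. For $\theta>\pi/2$, use Lemma 3.1(3) to choose matrices $M^{(i)}=M(1,t^{(i)})$ with $|t^{(i)}|_1\le\rho$, $i=1,\dots,n$, such that the vectors $(M^{(i)})^{-1}\mathbf e$ span $\mathbb R^n$. Partition $(\pi/2,\pi)$ into measurable sets $\Omega_1,\dots,\Omega_n$, each of positive measure in every subinterval. On $\Omega_i$ put $M_1=M_2=M^{(i)}$ and $K=0$.

By (5.1) and Lemma 5.1, $\mathbb B$ takes values in $\mathcal C$ for large $\kappa$. The northern half will create a singularity, and the southern half will make it visible in the mean.

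On $H^1(S^2)^n$ consider
$$\langle V,Z\rangle=\int_{S^2}M_1V\cdot Z,$$
$$q(V,Z)=\int_{S^2}\delta^2(M_1D_1V\cdot D_1Z+M_2D_2V\cdot D_2Z)-\delta\,Z\cdot KD_1V.$$
Both $K$ and $D_1$ are skew, and they commute, so $q$ is symmetric. Young's inequality gives a Gårding inequality and the bound $q(V,V)\ge-(1-\rho)^{-2}\langle V,V\rangle$.

Hence there is an orthonormal basis of eigenfunctions $V_i$, with $q(V_i,\cdot)=\mu_i\langle V_i,\cdot\rangle$ and $\mu_i\to\infty$. Constants have eigenvalue zero. Let $\mathcal N$ be the span of the $V_i$ with $\mu_i<0$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. The eigenspaces are invariant under rotations about the $x_3$-axis.

**Lemma 5.2**

1. *There are orthonormal $v_1,v_2\in\mathbb R^n$ such that $V_*=\omega_1v_1+\omega_2v_2$ satisfies $\langle\Pi V_*,\Pi V_*\rangle\ge3\delta k_*(1-\rho)^2$.*
2. *If $V\ne0$ is an eigenfunction with eigenvalue $\mu<0$, then $\int_{S^2}V=0$ and $\mathbf e\cdot V\not\equiv0$.*

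*Proof* 1. For the matrix $K$ of Lemma 5.1, choose $v_1,v_2$ with $Kv_2=\|K\|v_1$ and $Kv_1=-\|K\|v_2$. On the northern hemisphere $V_*\cdot KD_1V_*=\|K\|\sin\theta$. Also $\int_{S^2}(|D_1V_*|^2+|D_2V_*|^2)=16\pi/3$. Therefore
$$q(V_*,V_*)\le16\pi\delta^2-\tfrac{\pi^2}2\delta k_*\le-3\delta k_*.$$
On the other hand, $q(V_*,V_*)\ge-(1-\rho)^{-2}\langle\Pi V_*,\Pi V_*\rangle$.

2. The azimuthal average of $V$ lies in the same eigenspace, and $q$ is nonnegative on it. So it vanishes, and $\int_{S^2}V=0$.

Suppose $\mathbf e\cdot V=0$. Let $v(\theta)$ be the coefficient of $e^{il\varphi}$ in $V$, and put $f=\delta^2\sin\theta\,M_2v'$. The eigenvalue equation reads
$$f'=\Big(\frac{\delta^2l^2}{\sin\theta}-\mu\sin\theta\Big)M_1v-i\delta lKv.\tag{5.3}$$
In particular, $f$ is continuous on $(0,\pi)$. From $\mathbf e\cdot v'=0$ we get $f\cdot(M^{(k)})^{-1}\mathbf e=0$ a.e. on $\Omega_k$. By continuity this holds on all of $(\pi/2,\pi)$, for every $k$. Thus $f=0$ there. Since $K=0$ on this interval and $\mu<0$, (5.3) gives $v=0$ there too.

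The pair $(v,f)$ solves a linear first order system with locally bounded coefficients, so it vanishes on $(0,\pi)$. This holds for every $l$, and hence $V=0$. □

**Lemma 5.3** *Let $Y\in H^1(B_1)^n$ solve the system with field $\mathbb B$ and right-hand side $g\mathbf e$, where $g\in L^2(B_1)$. If $\mathbf e\cdot Y$ is essentially bounded below, then*
$$|\langle Y|_{S^2},V\rangle|\le C_V\|g\|_{L^2(B_1)}\qquad\forall V\in\mathcal N,$$
*with $C_V$ independent of $Y$, of $g$ and of the lower bound.*

*Proof* Test the system with $\zeta(r)V_i(\omega)$, where $\zeta\in C_c^\infty(0,1)$. By the symmetry of $KD_1$, the two mixed terms add up to
$$\delta\int_0^1r\,\partial_r\Big(\zeta\int_{S^2}Y\cdot KD_1V_i\Big)dr=-\delta\int_0^1\zeta\int_{S^2}Y\cdot KD_1V_i\,dr.$$
So $c_i(t)=\langle Y(e^t\cdot),V_i\rangle$ satisfies
$$c_i''+c_i'-\mu_ic_i=f_i:=-e^{2t}\int_{S^2}g(e^t\omega)\,\mathbf e\cdot V_i\,d\omega,\qquad t<0.$$
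The inequalities of Cauchy–Schwarz and Bessel give $\sum_i\|f_i\|_{L^1}^2\le C\|g\|^2_{L^2(B_1)}$. Finite energy gives $c_i(t)=O(e^{-t/2})$ as $t\to-\infty$. The characteristic equation is $z^2+z=\mu_i$.

If $\mu_i\ge0$, its roots satisfy $z_+\ge0$ and $z_-\le-1$, and there is a fundamental solution bounded by $1/(z_+-z_-)\le1$. The growth bound excludes $e^{z_-t}$. Hence $|c_i(t)|\le|c_i(0)|+2\|f_i\|_{L^1}$.

If $\mu_i<0$, both roots have negative real part, so the fundamental solution supported in $t\ge0$ is bounded. It yields a particular solution $p_i$ with $|p_i|\le C_i\|g\|_{L^2(B_1)}$.

Put $Y^s(t)=\sum_{\mu_i<0}(c_i-p_i)(t)V_i$. We have shown that $Y(e^t\cdot)-Y^s(t)$ is bounded in $L^2(S^2)^n$. So the negative part of $\mathbf e\cdot Y^s(t)$ is bounded in $L^2(S^2)$. By Lemma 5.2, $\mathbf e\cdot Y^s(t)$ has mean zero, and it is therefore bounded in $L^1(S^2)$ as $t\to-\infty$.

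But $\mathbf e\cdot Y^s$ is an exponential polynomial in $t$ whose exponents have negative real parts. So it vanishes identically. Distinct eigenvalues give distinct exponents, so the $\mathbf e$-component of the part of $Y^s$ in each eigenspace vanishes. Lemma 5.2 now gives $Y^s=0$. Thus $c_i(0)=p_i(0)$ whenever $\mu_i<0$. □

### 5.3 A periodic array of inclusions

One inclusion imposes only finitely many conditions on the control. A periodic array will impose a differential equation on the state.

On the cell $\mathcal Q=(-3,3)^3$, with $\beta\ge1$, define a periodic field by
$$\mathbb P=\mathbb B\ \ (|x|<1),\qquad \mathbb P[G]=17\beta|G|^2\ \ (1<|x|<2),\qquad \mathbb P[G]=14\beta|G|^2\ \ (|x|>2).$$
Let $Y_G=Gx+\chi_G$ be its cell solutions.

**Lemma 5.4** *For some $\beta$ depending only on $\rho$, there is $(w_1,w_2)\in(\mathbb R^n)^2\setminus\{0\}$ such that each of the functionals*
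$$G\mapsto w_1\cdot G_1+w_2\cdot G_2,\qquad G\mapsto w_1\cdot G_2-w_2\cdot G_1\tag{5.4}$$
*equals $\langle Y_G|_{S^2},V\rangle$ for some $V\in\mathcal N$.*

*Proof* We compare $Y_G$ with the field of a neutral coated sphere, cf. [21]. Let $h=\varpi(|x|)Gx$, where
$$\varpi=\tfrac{24}{17}\ \text{ on }[0,1],\qquad \varpi=\tfrac{16}{17}\big(1+\tfrac1{2r^3}\big)\ \text{ on }[1,2],\qquad \varpi=1\ \text{ on }[2,\infty).$$
This function is continuous and piecewise harmonic. Its flux is continuous at $r=2$, and its outer flux vanishes at $r=1$. Testing the cell equation with the periodic function $Z=Y_G-h$ therefore gives
$$\int_{\mathcal Q}\mathbb P[\nabla Z]=-\int_{B_1}\mathbb B[\nabla h,\nabla Z]\le\int_{B_1}\mathbb B[\nabla Z]+C|G|^2.$$
By the trace and Poincaré inequalities on $\mathcal Q\setminus \bar B_1$, the function $Z$ is within $C\beta^{-1/2}|G|$ of a constant in $L^2(S^2)^n$. Here $C$ is an absolute constant.

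Take $G=(v_1,v_2,0)$, so that $h=\frac{24}{17}V_*$ on $S^2$. By Lemma 5.2(1), $\Pi(Y_G|_{S^2})\ne0$ for a large $\beta$ depending only on $\rho$. So for some $V\in\mathcal N$, the functional $\langle Y_G|_{S^2},V\rangle=\sum_kw_k\cdot G_k$ has $(w_1,w_2)\ne0$.

Both $\mathbb P$ and $\mathcal N$ are invariant under a quarter turn about the $x_3$-axis. Hence the space of such functionals is invariant under $G\mapsto(G_2,-G_1,G_3)$. Subtracting the image under two quarter turns removes $w_3$ and gives twice the first functional in (5.4). A further quarter turn gives the second. □

We fix this $\beta$. There is then $\kappa_0=\kappa_0(\rho)$ such that $\mathbb P$ takes values in $\mathcal C$ for all $\kappa\ge\kappa_0$.

### 5.4 The locking theorem

**Theorem 3** *Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain, $N\ge2$, $0<\rho<1$ and $\kappa\ge\kappa_0(\rho)$. There is a dense $G_\delta$ set $\mathcal A_0\subset\mathcal A$ with the following property. For every coefficient in $\mathcal A_0$, every finite nonempty downward closed $\Lambda\subset\mathbb N_0^N$, and every $u\in L^2(D)\setminus\{0\}$:*

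1. *if $\Lambda$ is a box, then $S_\Lambda u$ is continuous on $\bar D\times\Gamma$;*
2. *if $\Lambda$ is not a box, then*
$$\operatorname*{ess\,inf}_DE[S_\Lambda u]=-\infty,\qquad\operatorname*{ess\,sup}_DE[S_\Lambda u]=+\infty.$$

*Proof* Part 1 is contained in Lemma 3.1.

*Step 1: closed exceptional sets.* Fix a non-box $\Lambda$ and $m\in\mathbb N$. We say that a field has property $(P_m)$ if, for some $u$, the Dirichlet solution $Y$ with right-hand side $u\mathbf e$ satisfies
$$\|u\|_0\le m,\qquad\|Y\|_0\ge1/m,\qquad\mathbf e\cdot Y\ge-m\ \text{ a.e.}\tag{5.5}$$
This property passes to G-limits. Indeed, along a subsequence the controls converge weakly in $L^2$ and strongly in $H^{-1}$, so the solutions converge strongly in $L^2$.

Thus the set $\mathcal F_{\Lambda,m}$ of those $c\in\mathcal A$ for which $M(c)\otimes I$ has $(P_m)$ is closed. By Baire's theorem it suffices to show that it has empty interior. We can then take for $\mathcal A_0$ the complement of the countable union of these sets. The statement on the supremum follows on replacing $u$ by $-u$.

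Suppose that $\mathcal F_{\Lambda,m}$ contains an open ball. Let $w$ be a nonzero one of the vectors $w_1,w_2$ of Lemma 5.4. By Lemma 3.1(3), the ball contains a function $c$, constant on the cubes of some grid, such that
$$w\cdot M(c)^{-1}\mathbf e\ne0\quad\text{on every cube}.\tag{5.6}$$

*Step 2: insertion of thin slabs.* Let $U_k=\{x\in D:\operatorname{dist}(x_3,k^{-1}\mathbb Z)<k^{-2}\}$. Then $|U_k|\to0$. For large $k$, every element of $\mathcal A$ that agrees with $c$ outside $U_k$ lies in the ball.

Passing to G-limits, the field equal to $\mathbb P(x/\varepsilon)$ on $U_k$ and to $M(c)\otimes I$ elsewhere has $(P_m)$. Let $(u^\varepsilon,Y^\varepsilon)$ satisfy (5.5) for this field. As $\varepsilon\to0$, a subsequence converges weakly to a pair $(u^k,Y^k)$. This pair satisfies (5.5) for a field $\mathbb A_k$ that equals $M(c)\otimes I$ outside $U_k$.

*Step 3: the constraint in the slabs.* Let $V\in\mathcal N$. The functional $Z\mapsto\langle Z|_{S^2},V\rangle$ on $H^1(B_1)^n$ vanishes on constants. It therefore equals $\int_{B_1}\Psi:\nabla Z$ for some $\Psi\in L^2$. Extend $\Psi$ by zero to $\mathcal Q$, and then periodically.

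On each cell $\mathcal Q'=x_0+\varepsilon\mathcal Q\subset U_k$ of the array, apply Lemma 5.3 to $\varepsilon^{-1}Y^\varepsilon(x_0+\varepsilon\,\cdot)$, for which $g=\varepsilon u^\varepsilon(x_0+\varepsilon\,\cdot)$. This gives
$$\Big|\int_{\mathcal Q'}\Psi(x/\varepsilon):\nabla Y^\varepsilon\Big|\le C\varepsilon^{5/2}\|u^\varepsilon\|_{L^2(\mathcal Q')}.$$
Let $\zeta\in C_c^\infty(U_k)$. It varies by $O(\varepsilon)$ on each cell, and there are $O(\varepsilon^{-3})$ cells. By the Cauchy–Schwarz inequality,
$$\int\zeta\,\Psi(x/\varepsilon):\nabla Y^\varepsilon=O(\varepsilon).$$
By (H3), it follows that $\langle Y_G|_{S^2},V\rangle=0$ for $G=\nabla Y^k(x)$ and a.e. $x\in U_k$.

By Lemma 5.4, the functions $F_i=w_i\cdot Y^k$ satisfy
$$\partial_1F_1+\partial_2F_2=0,\qquad\partial_2F_1-\partial_1F_2=0\qquad\text{in }U_k.$$
Extend them by zero outside $D$. On almost every horizontal plane in the slabs, $F_1-iF_2$ is then holomorphic with compact support, and so it vanishes. Thus $w\cdot Y^k=0$ on $U_k$. Poincaré's inequality in $x_3$ gives
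$$\|w\cdot Y^k\|_0\le Ck^{-1}\|\nabla Y^k\|_0\le C'k^{-1}.$$

*Step 4: the contradiction.* As $k\to\infty$, the fields $\mathbb A_k$ converge in measure to $M(c)\otimes I$. Along a subsequence we obtain a solution $(u,Y)$ of (3.6) that satisfies (5.5) and $w\cdot Y=0$. On each cube,
$$0=-\Delta(w\cdot Y)=\big(w\cdot M(c)^{-1}\mathbf e\big)u.$$
By (5.6), $u=0$. Then $Y=0$, which contradicts (5.5). □

**Corollary 5.1** *In the setting of Theorem 3, let the coefficient belong to $\mathcal A_0$, and let $Q=I$ or $Q=E$. Let $\Lambda$ not be a box, for example a total degree set of any positive degree.*

1. *The feasible set of (3.5) is $\{0\}$ if $y_a\le0$, and is empty otherwise.*
2. *For $y_a=-1$, $y_d=1$ and every $\alpha>0$, we have $u_\Lambda=0\ne\bar u$.*
3. *For the same data, replace $H_0^1(D)$ in the scheme by conforming finite element spaces $V_h$ such that $\operatorname{dist}(v,V_h)\to0$ for every $v\in H_0^1(D)$. Then the optimal controls $u_h$ tend to $0$ in $L^2(D)$ as $h\to0$.*

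*Proof* Either constraint implies $E[S_\Lambda u]\ge y_a$, so part 1 follows from Theorem 3.

For part 2, the constant controls $t\ge0$ are feasible for (2.3), and the derivative of $J(t)$ at $t=0$ is $-E\int_DS1<0$.

For part 3, the zero control is feasible, so $u_h$ is bounded. Along any weakly convergent subsequence with limit $u$, the discrete states $y_h$ converge to $S_\Lambda u$ in $L^2$, by Céa's lemma and the compactness of $L^2\subset H^{-1}$. The limit is feasible for (3.5), so $u=0$. Comparison with the zero control gives
$$\alpha\|u_h\|_0^2\le E\|y_d\|_0^2-E\|y_h-y_d\|_0^2\to0.\qquad\square$$

For a coefficient with two variables, the scheme with $\Lambda_\ell^1$ reduces to the scheme of total degree $p\ell$. So the restriction $d\le2$ for $\Lambda^1_\ell$ in Theorems 1 and 2 cannot be removed.

## 6 Conclusions

Mean square convergence of the stochastic Galerkin method does not ensure its convergence under pointwise state constraints. In three dimensions, for generic measurable coefficients with finitely many variables and a sufficiently large ellipticity ratio, full tensor products are the only downward closed spaces that admit a nonzero feasible control. Tensor structure in a fixed number of leading variables is enough to restore convergence under Assumption 2.1, at a maximum norm rate whose exponent is optimal over that class.

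The locking coefficients come from a category argument, and the theorem makes no claim about piecewise smooth coefficients. The convergence rates count polynomials, not the work of enforcing the constraint for all $\xi$, and their constants may be large.
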